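\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}\newtheorem{problem}{Problem}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{Range}
\DeclareMathOperator{\adj}{adj}
\newcommand{\Tbb}{\mathbb T}
\newcommand{\Cbb}{\mathbb C}
\newcommand{\Jbb}{\mathbb J}
\newcommand{\Lp}{\mathscr L_+}
\newcommand{\Lc}{\overline{\mathscr L}_+}
\newcommand{\Mscr}{\mathscr M}
\newcommand{\Wcal}{\mathcal W}

\begin{document}
\title{On the Global Well-Posedness of a Parametric Spectral Estimation Problem and Its Sharp H\"older Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the matching of an $n\times n$ state covariance by an $m\times m$ spectral density $\psi(G^*\Lambda G)^{-1}$, where $G$ is a filter bank and $\psi$ is a scalar prior. Zhu proved that $\Lambda$ is a $C^1$ function of $\psi$ on the open set of positive continuous priors. We extend the solution map to all prior measures with more than $2k$ support points, where $k=n-m$, and determine its global modulus of continuity. In the $L^p$ norm it is H\"older with exponent $2k/(4k-1+1/p)$, and the spectral factor is H\"older with exponent $1/(4k-1+1/p)$. These bounds on the relative error are uniform in the covariance matrix and allow the prior to vanish. In the $p$-Wasserstein distance the exponent for $\Lambda$ is $p/(p+2)$. All three exponents are optimal for every filter bank with $k\geq1$ and every $p\in[1,\infty]$, even among positive continuous priors.
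\end{abstract}

\section{Introduction}

In the approach to spectral estimation of Byrnes, Georgiou, and Lindquist \cite{BGL00,GL03}, one seeks a spectral density that reproduces the state covariance $\Sigma$ of a filter bank $G$. A prior $\psi$ selects one of the many solutions, namely the one of the form $\psi(G^*\Lambda G)^{-1}$. The parameter $\Lambda$ minimizes a convex function, as shown in \cite{BGL98,GL03} for scalar processes. Vector processes are treated in \cite{Avventi,FPZ}.

Since priors are estimated, approximated, or discretized, one needs to know how $\Lambda$ responds to errors in them. Smoothness of the parametrization goes back to \cite{BLGM} for scalar covariance extension. In the multivariate case, dependence on $\Sigma$ was studied in \cite{RFP,Zhu17}. Dependence on the prior was addressed by Zhu \cite[Theorem~1]{Zhu18}, who proved that for fixed $\Sigma$ the map $\psi\mapsto\Lambda$ is $C^1$ on the positive continuous functions with the max-norm. The same holds for the spectral factor of $G^*\Lambda G$. These results are local. They give no bound as $\psi$ develops zeros or peaks, or as $\Sigma$ becomes nearly singular.

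More is known for scalar processes. Priors with zeros are admitted in \cite{G99,BL06,RKL}, and convergence of solutions under discretization of a polynomial prior is proved in \cite{LP,RKL}. These results are qualitative. An error bound for a related interpolation problem is given in \cite{KGL} in terms of the uniform distance between the logarithms of two priors, a distance which becomes infinite when a zero is created. To our knowledge, the modulus of continuity up to the boundary has not been determined even in the scalar case.

We determine it here in the multivariate setting of \cite{Zhu18}. Theorem~\ref{thm:main} contains \cite[Theorem~1]{Zhu18} and strengthens it in three ways. The prior may be a measure, weak convergence of priors suffices for continuity, and there are global H\"older estimates. Theorem~\ref{thm:sharp} shows that the exponents are optimal. In particular, the $C^1$ map of \cite{Zhu18} need not be Lipschitz in the max-norm near a prior with zeros, although it is Lipschitz in the $\infty$-Wasserstein distance. The main tool is a pointwise bound obtained from the Hessian of the dual function, whose integrand becomes a scalar trigonometric polynomial once its denominator is cleared.

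Section~\ref{sec:problem} states the problem. Section~\ref{sec:well} proves the estimates, first for $\Lambda$ and then for the spectral factor. Section~\ref{sec:sharp} proves their optimality, using a zero assignment lemma from the appendix.

\subsection*{Notations}

Integrals without a stated measure are over the unit circle $\Tbb$ against $d\theta/2\pi$. A function is identified with the measure having it as density. Thus $\mu+a$ and $\mu\geq a$ make sense for a measure $\mu$ and a constant $a$. For a signed measure $\nu$, $\|\nu\|_1$ is the total variation, and for $p>1$, $\|\nu\|_p$ is the $L^p$ norm of its density ($+\infty$ if there is none). We put $1/p'=1-1/p$. The positive continuous functions form the set $C_+(\Tbb)$.

For probability measures, $\Wcal_p(\mu_0,\mu_1)$ is the minimum over couplings $\pi$ of the $L^p(\pi)$ norm of the arc distance. Transport distances between spectra were advocated in \cite{GKT}. For matrices, $\langle X,Y\rangle=\tr(XY^*)$, $\|\cdot\|$ is the Frobenius norm, and
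\[
\varrho(X,Y):=\frac{\|X-Y\|}{\max\{\|X\|,\|Y\|\}}\leq2
\]
is the relative error. A prime on a function on $\Tbb$ means $d/d\theta$.

\section{Problem formulation}\label{sec:problem}

Let $G(z)=(zI-A)^{-1}B$, where $A\in\Cbb^{n\times n}$ is Schur stable, $B\in\Cbb^{n\times m}$ has rank $m$, and $(A,B)$ is reachable. We assume
\[
k:=n-m\geq1,
\]
since for $n=m$ the solution is simply $\Lambda=(\int\psi)\Sigma^{-1}$.

Let $\Gamma$ map a continuous Hermitian function $\Phi$ to $\int G\Phi G^*$. Denote by $\Pi$ the orthogonal projection onto $\range\Gamma$, and by $\range_+\Gamma$ the positive definite matrices in that space. For Hermitian $X$ write $Q_X:=G^*XG$. Then $Q_X\equiv0$ exactly when $X\perp\range\Gamma$. Define
\[
\Lp:=\{\Lambda\in\range\Gamma:\ Q_\Lambda>0\text{ on }\Tbb\}.
\]
This open cone contains $\Lambda_I:=\Pi I$, and its closure $\Lc$ is described by $Q_\Lambda\geq0$.

We use the following factorization result from \cite{FPZ,Avventi,Zhu17}; see \cite[Section~III-B]{Zhu18}. There is a $C^1$ map $h:\Lp\to\Cbb^{m\times n}$ such that, for $C=h(\Lambda)$, we have $\Lambda=\Pi(C^*C)$, the matrix $CB$ is lower triangular with positive diagonal, and $W:=zCG$ is analytic and invertible in $|z|\geq1$, including $\infty$. In particular $Q_\Lambda=W^*W$ on $\Tbb$.

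For $\Sigma\in\range_+\Gamma$ we have $\langle\Lambda,\Sigma\rangle=\tr(C\Sigma C^*)$, and so
\begin{equation}\label{coercive}
\langle\Lambda,\Sigma\rangle\geq\lambda_{\min}(\Sigma)\|C\|^2\geq\lambda_{\min}(\Sigma)\|\Lambda\|.
\end{equation}
The inequality between the outer terms extends to $\Lc$.

Let $\Mscr$ be the set of finite nonnegative measures on $\Tbb$ with at least $2k+1$ support points. Equivalently, the Toeplitz matrix $T(\mu)=[\int z^{j-l}d\mu]_{j,l=0}^{2k}$ is positive definite. Hence $\Mscr$ is the union over $\kappa>0$ of the convex sets
\[
\Mscr_\kappa:=\{\mu\in\Mscr:\ T(\mu)\geq\kappa I\}.
\]
Since $T$ is weakly continuous, each $\mu\in\Mscr$ has a weak neighborhood contained in some $\Mscr_\kappa$. In particular, $\kappa$ does not degenerate when a prior acquires zeros or vanishes on an arc. By the Fej\'er--Riesz theorem, every nonnegative trigonometric polynomial $P$ of degree at most $2k$ satisfies
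\begin{equation}\label{FR}
\frac{\max P}{2k+1}\leq\int P\leq\frac1\kappa\int P\,d\mu,\qquad\mu\in\Mscr_\kappa,
\end{equation}
and the second inequality characterizes $\Mscr_\kappa$.

The moment equation with prior $\mu$ is
\begin{equation}\label{moment}
f(\mu,\Lambda):=\int GQ_\Lambda^{-1}G^*\,d\mu=\Sigma.
\end{equation}
The values of $f$ lie in $\range\Gamma$, being orthogonal to every $X$ with $Q_X\equiv0$. On $\Lp$, equation \eqref{moment} expresses stationarity of
\[
\Jbb_\mu(\Lambda):=\langle\Lambda,\Sigma\rangle-\int\log\det Q_\Lambda\,d\mu.
\]
We shall see that $\Jbb_\mu$ has a unique minimizer $s(\mu,\Sigma)$ in $\Lc$. On $C_+(\Tbb)$, this is the solution map of \cite{Zhu18}. When the minimizer is on the boundary, the matching spectrum may contain additional spectral lines (Corollary~\ref{cor:spectrum}).

\begin{problem}
Find the modulus of continuity of $s(\cdot,\Sigma)$ on $\Mscr_\kappa$ in the $L^p$ and Wasserstein distances.
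\end{problem}

The answer involves the exponents
\[
\beta_p:=\frac1{4k-1+1/p},\qquad\alpha_p:=2k\beta_p,\qquad\gamma_p:=\frac p{p+2},
\]
for $p\in[1,\infty]$, with $\gamma_\infty=1$. Note that $\alpha_p\geq\alpha_1=1/2$.

\section{Global well-posedness}\label{sec:well}

In this section $K$ denotes constants depending only on $(A,B)$ and $\kappa$, and $K_0$ denotes constants depending only on $m$, $n$, and $\kappa$. Neither depends on $\Sigma$, on $p$, or on the priors.

\subsection{Extension of the solution map}

For $C\in\Cbb^{m\times n}$ put
\[
\Delta_C(z):=\det(zI-A)\det CG(z)=\det\begin{bmatrix}zI-A&-B\\C&0\end{bmatrix}.
\]
This is a polynomial. Its behavior at infinity shows that its degree is at most $k$ and that the coefficient of $z^k$ is $\det CB$. On $\Tbb$ define
\[
q_\Lambda:=|\det(zI-A)|^2\det Q_\Lambda.
\]
If $\Lambda=\Pi(C^*C)$, then $q_\Lambda=|\Delta_C|^2$. Hence $q_\Lambda$ is a trigonometric polynomial of degree at most $k$ for $\Lambda\in\Lp$. The same holds on all of $\range\Gamma$, because its Fourier coefficients are polynomials in $\Lambda$. For $\Lambda\in\Lp$, let $\hat q:=q_\Lambda/\max q_\Lambda$. The first lemma is a classical sublevel estimate.

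\begin{lemma}\label{lem:sub}
For $r>0$, the set $S_r:=\{\hat q<r^{2k}\}$ has Lebesgue measure at most $K_0r$, and
\[
\|\mathbf 1_{\Tbb\setminus S_r}/\hat q\|_{p'}\leq K_0r^{1/p'-2k}.
\]
\end{lemma}
\begin{proof}
Write $q_\Lambda=c\prod_{j=1}^k|z-z_j|^2$ with $|z_j|<1$. Then $\max q_\Lambda\leq4^kc$, so each point of $S_r$ is within $2r$ of some $z_j$. This proves the first claim. Splitting $\Tbb\setminus S_r$ into the sets $S_{2^{j+1}r}\setminus S_{2^jr}$ bounds the norm by
$\sum_{j\geq0}(2^jr)^{-2k}(K_02^{j+1}r)^{1/p'}$.
This geometric series has ratio at most $1/2$.
\end{proof}

Given $\Lambda\in\Lp$, $X\in\range\Gamma$, and a prior $\mu$, we write $Q=Q_\Lambda$ and
\begin{equation}\label{zeta}
\begin{gathered}
\zeta:=\|Q^{-1/2}Q_XQ^{-1/2}\|,\qquad u:=\tr(Q^{-1}Q_X),\\
E:=\Big(\int\zeta^2d\mu\Big)^{1/2}.
\end{gathered}
\end{equation}
Here $\zeta$ and $u$ are functions on $\Tbb$ with $|u|\leq\sqrt m\,\zeta$. The derivative of $f$ in its second argument satisfies $\langle X,f_2'(\mu,\Lambda)X\rangle=-E^2$.

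\begin{lemma}\label{lem:hess}
If $\mu\in\Mscr_\kappa$, then
\[
\hat q\,\zeta\leq K_0E\ \text{ on }\Tbb,\qquad\|X\|\leq KE\|\Lambda\|.
\]
\end{lemma}
\begin{proof}
Let dots denote derivatives of $q=q_{\Lambda+tX}$ at $t=0$. Then
\[
\zeta^2=-\partial_t^2\log\det Q_{\Lambda+tX}\big|_{t=0}=(\dot q^2-q\ddot q)/q^2.
\]
So $P=\hat q^2\zeta^2$ is a nonnegative trigonometric polynomial of degree at most $2k$. Since $P\leq\zeta^2$, \eqref{FR} gives $\max P\leq(2k+1)E^2/\kappa$.

By Bernstein's inequality $|\hat q'|\leq k$, so $\hat q\geq1/2$ on an arc of length $1/k$. There we have $\|Q_X\|\leq\|Q\|\zeta\leq KE\|\Lambda\|$. If $X\neq0$, the rational function $Q_X$ cannot vanish on an arc. By compactness, its maximal norm on any arc of length $1/k$ is therefore at least $\|X\|/K$. The second claim follows.
\end{proof}

The next proof follows the usual existence argument for such dual problems; cf.\ \cite{BGL98,RKL,ZFKZ}.

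\begin{proposition}\label{prop:exist}
For $\mu\in\Mscr$ and $\Sigma\in\range_+\Gamma$, the function $\Jbb_\mu$ has a unique minimizer $\Lambda=s(\mu,\Sigma)$ in $\Lc$. It satisfies $q_\Lambda\not\equiv0$ and
\begin{equation}\label{apriori}
\|\Lambda\|\leq\frac{m\mu(\Tbb)}{\lambda_{\min}(\Sigma)},\qquad
\int\tr(GQ_\Lambda^{-1}G^*)\,d\mu\leq\tr\Sigma.
\end{equation}
If $\mu\geq a$ for some $a>0$, then $\Lambda\in\Lp$ and \eqref{moment} holds. Conversely, every solution of \eqref{moment} in $\Lc$ with $Q_\Lambda>0$ on the support of $\mu$ is the minimizer. Finally, $s(\mu+a,\Sigma)\to s(\mu,\Sigma)$ as $a\downarrow0$.
\end{proposition}
\begin{proof}
The function $\Jbb_\mu$ is finite at $\Lambda_I$, lower semicontinuous by Fatou's lemma, and coercive by \eqref{coercive}. So a minimizer $\Lambda$ exists, and $Q_\Lambda>0$ $\mu$-a.e. By strict concavity of $\log\det$, the difference $X$ of two minimizers has $Q_X=0$ $\mu$-a.e. Lemma~\ref{lem:hess}, applied at $\Lambda_I$, gives $X=0$.

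Stationarity of $t\mapsto\Jbb_\mu(t\Lambda)$ gives $\langle\Lambda,\Sigma\rangle=m\mu(\Tbb)$, and hence the first bound in \eqref{apriori}. The second follows from $\Jbb_\mu(\Lambda+t\Lambda_I)\geq\Jbb_\mu(\Lambda)$ by monotone convergence of the difference quotients as $t\downarrow0$.

Suppose $\mu\geq a$ and $Q_\Lambda(e^{i\theta_0})y=0$ for a unit vector $y$. The smooth nonnegative function $y^*Q_\Lambda y$ is $O((\theta-\theta_0)^2)$. Then $\tr Q_\Lambda^{-1}\geq1/(y^*Q_\Lambda y)$ is not integrable, which contradicts \eqref{apriori} because $G^*G>0$. So $\Lambda$ is interior and stationary. The converse follows by integrating the tangent inequality for $\log\det$.

The matrices $\Lambda_a=s(\mu+a,\Sigma)$, $0<a\leq1$, are bounded by \eqref{apriori}. Thus for any fixed $Y\in\Lp$,
\[
\Jbb_\mu(\Lambda_a)\leq\Jbb_{\mu+a}(\Lambda_a)+O(a)\leq\Jbb_\mu(Y)+O(a).
\]
Take $Y=\Lambda+t\Lambda_I$, for which $\Jbb_\mu(Y)\leq\Jbb_\mu(\Lambda)+t\tr\Sigma$. Letting $a\downarrow0$ and then $t\downarrow0$ shows that every limit point of $\Lambda_a$ is the minimizer.
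\end{proof}

Uniqueness also gives $s(c\mu,\Sigma)=c\,s(\mu,\Sigma)$ for $c>0$.

\subsection{H\"older continuity with respect to the prior}

We shall integrate bounds on the derivative of $s$ along paths of priors. If a path of nonzero matrices satisfies $\|\dot Y_t\|\leq g(t)\|Y_t\|$ on $[0,1]$ and $L=\int_0^1g\,dt$, then Gr\"onwall's inequality gives
\begin{equation}\label{gronwall}
\varrho(Y_0,Y_1)\leq\min\{2,e^L-1\}\leq2L.
\end{equation}
Call a path $(\mu_t,\Sigma_t)$ in $\Mscr_\kappa\times\range_+\Gamma$ \emph{regular} if $\mu_t\geq a$ for some $a>0$ and the maps $t\mapsto\Sigma_t$ and $(t,\Lambda)\mapsto f(\mu_t,\Lambda)$ are $C^1$.

\begin{lemma}\label{lem:path}
On a regular path, $\Lambda_t=s(\mu_t,\Sigma_t)$ is $C^1$. With $(\Lambda,X,\mu)=(\Lambda_t,\dot\Lambda_t,\mu_t)$ in \eqref{zeta},
\begin{equation}\label{energy}
E^2=\frac{d}{d\tau}\Big|_{\tau=t}\int u\,d\mu_\tau-\langle X,\dot\Sigma_t\rangle.
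\end{equation}
The relative error between the solutions at the ends of a concatenation of regular paths is at most $K\int E\,dt$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:hess}, $f_2'$ is negative definite, so the implicit function theorem applies. Differentiate \eqref{moment} and take the inner product with $X$ to get \eqref{energy}. The last claim follows from Lemma~\ref{lem:hess} and \eqref{gronwall}.
\end{proof}

The next proposition treats the addition or removal of mass.

\begin{proposition}\label{prop:add}
Let $\mu\in\Mscr_\kappa$ and $\Lambda\in\Lp$, and let $\nu$ be a signed measure with $\tau|\nu|\leq\mu$ for some $\tau>0$. If $X$ satisfies $E^2=\int u\,d\nu$, then
\[
E\leq K_0\,\tau^{\alpha_p-1}\|\nu\|_p^{\alpha_p}.
\]
\end{proposition}
\begin{proof}
Replacing $(\nu,X)$ by $(\tau\nu,\tau X)$, we may take $\tau=1$. Let $0<\varepsilon=\|\nu\|_p<\infty$, the other cases being trivial. Use the Cauchy--Schwarz inequality on $S_r$ and Lemma~\ref{lem:hess} on its complement. H\"older's inequality and Lemma~\ref{lem:sub} then give
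\begin{align*}
E^2&\leq\sqrt m\,E\,|\nu|(S_r)^{1/2}+K_0E\int_{\Tbb\setminus S_r}\frac{d|\nu|}{\hat q}\\
&\leq K_0E\big[(\varepsilon r^{1/p'})^{1/2}+\varepsilon r^{1/p'-2k}\big].
\end{align*}
For $r=\varepsilon^{\beta_p}$ we have $\varepsilon r^{1/p'}=r^{4k}$, so both terms in brackets equal $r^{2k}=\varepsilon^{\alpha_p}$.
\end{proof}

To treat the displacement of mass we need a bound on $u'$. Let $\chi:=\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$.

\begin{proposition}\label{prop:move}
If $\mu\in\Mscr_\kappa$, $\mu(\Tbb)\leq2$, and $\Lambda=s(\mu,\Sigma)\in\Lp$, then $\int|u'|\,d\mu\leq K\chi E$ for every $X\in\range\Gamma$.
\end{proposition}
\begin{proof}
Put $b:=\|\Lambda\|\tr Q^{-1}$. By \eqref{apriori}, $\int b\,d\mu\leq K\chi$. We have
\[
u'=\tr(Q^{-1}Q_X')-\tr\big[(W^{-*}Q'W^{-1})(W^{-*}Q_XW^{-1})\big].
\]
By Lemma~\ref{lem:hess}, the first term has modulus at most $K\|X\|\tr Q^{-1}\leq KEb$. In the second term, $\|W^{-*}Q_XW^{-1}\|=\zeta$ and
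\[
W^{-*}Q'W^{-1}=W'W^{-1}+(W'W^{-1})^*.
\]
Applying \eqref{coercive} to the matrix $\int GG^*$ gives $\|C\|^2\leq K\|\Lambda\|$. Since $\|W'\|\leq K\|C\|$ and $\|W^{-1}\|^2=\tr Q^{-1}$, we obtain $\|W^{-*}Q'W^{-1}\|\leq K\sqrt b$, a matrix form of Glaeser's inequality. Therefore $|u'|\leq K(Eb+\zeta\sqrt b)$. Integrate, using the Cauchy--Schwarz inequality and $\chi\geq1$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
The map $s$ is continuous on $\Mscr\times\range_+\Gamma$, where $\Mscr$ has the weak topology. It is real-analytic on $C_+(\Tbb)\times\range_+\Gamma$, where $C_+(\Tbb)$ has the max-norm. Moreover, there is $K=K(A,B,\kappa)$ such that the following hold for all $p\in[1,\infty]$, $\Sigma\in\range_+\Gamma$, and $\mu_0,\mu_1\in\Mscr_\kappa$, with $\Lambda_j=s(\mu_j,\Sigma)$.
\begin{enumerate}
\item We have
\begin{equation}\label{mainLp}
\varrho(\Lambda_0,\Lambda_1)\leq K\|\mu_0-\mu_1\|_p^{\alpha_p}.
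\end{equation}
At $\psi\in C_+(\Tbb)\cap\Mscr_\kappa$, the derivative in the prior has operator norm
\begin{equation}\label{mainder}
\|s_1'(\psi,\Sigma)\|\leq K\|s(\psi,\Sigma)\|\,(\min\psi)^{-\frac{2k-1}{4k-1}}.
\end{equation}
\item If $\mu_0$ and $\mu_1$ are probability measures, then
\begin{equation}\label{mainW}
\varrho(\Lambda_0,\Lambda_1)\leq K\big(\chi\,\Wcal_p(\mu_0,\mu_1)\big)^{\gamma_p}.
\end{equation}
\item If $\mu\in\Mscr_\kappa$ is a probability measure and $\Sigma_0,\Sigma_1\in\range_+\Gamma$ satisfy $\Sigma_j\geq\lambda I>0$, then
\[
\varrho\big(s(\mu,\Sigma_0),s(\mu,\Sigma_1)\big)\leq K\lambda^{-1}\|\Sigma_0-\Sigma_1\|.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In the estimates for $\varrho$ we add a constant $a\in(0,1]$ to the priors and let $a\downarrow0$ at the end, using Proposition~\ref{prop:exist}.

1) Follow the path $(1-t)\mu_0+t\mu_1+a$. It dominates $\tau|\mu_1-\mu_0|$ for $\tau=\min\{t,1-t\}$. By \eqref{energy} and Proposition~\ref{prop:add}, and since $\int_0^1\tau^{\alpha_p-1}dt\leq4$,
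\begin{equation}\label{length}
\int_0^1E\,dt\leq K_0\|\mu_0-\mu_1\|_p^{\alpha_p}.
\end{equation}
Lemma~\ref{lem:path} gives \eqref{mainLp}. For \eqref{mainder}, apply Proposition~\ref{prop:add} with $p=\infty$, $\|\nu\|_\infty=1$, and $\tau=\min\psi$, and then use Lemma~\ref{lem:hess}.

2) Let $\mu_0\neq\mu_1$, and put $\varepsilon=(\chi\Wcal_p)^{\gamma_p}$ and $w=\varepsilon/\chi$. We may assume $w\leq\kappa/(4k(2k+1))$, because otherwise $\varepsilon$ is bounded below and $\varrho\leq2$ suffices.

Take an optimal coupling $\pi$, and let $\tilde\pi$ be its restriction to pairs at distance at most $w$. By Markov's inequality, $\pi-\tilde\pi$ has mass at most $(\Wcal_p/w)^p=\varepsilon^2$. For $p=\infty$ its mass is zero. Let $v(x,y)$ be the shortest signed displacement from the angle $x$ to the angle $y$. Define $\tilde\mu_t$ as the first marginal of $\pi-\tilde\pi$ plus the image of $\tilde\pi$ under $(x,y)\mapsto x+tv(x,y)$. This is displacement interpolation \cite{Villani} applied to part of the mass. Then
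\[
\tilde\mu_0=\mu_0,\qquad\|\tilde\mu_1-\mu_1\|_1\leq2\varepsilon^2.
\]
For $P$ as in \eqref{FR}, Bernstein's inequality gives
\[
\Big|\int P\,d(\tilde\mu_t-\mu_0)\Big|\leq2kw\max P\leq\frac\kappa2\int P.
\]
Hence $\tilde\mu_t+a$ is a regular path in $\Mscr_{\kappa/2}$. On it, \eqref{energy} and Proposition~\ref{prop:move} yield
\[
E^2=\int v\,u'(x+tv)\,d\tilde\pi\leq w\int|u'|\,d\tilde\mu_t\leq K\chi wE.
\]
Thus $E\leq K\varepsilon$. Continue along the segment from $\tilde\mu_1+a$ to $\mu_1+a$. By \eqref{length} with $p=1$, it adds at most $K\varepsilon$ to $\int E\,dt$. Lemma~\ref{lem:path} gives \eqref{mainW}.

3) Along the segment from $\Sigma_0$ to $\Sigma_1$, \eqref{energy}, Lemma~\ref{lem:hess}, and \eqref{apriori} give
\[
E^2\leq\|X\|\|\Sigma_1-\Sigma_0\|\leq KE\lambda^{-1}\|\Sigma_1-\Sigma_0\|.
\]
Apply Lemma~\ref{lem:path} again.

If $\mu_j\to\mu$ weakly in $\Mscr$, then the masses converge, and the normalized measures converge in $\Wcal_1$ and lie in a common $\Mscr_\kappa$. Joint continuity thus follows from 2), 3), and homogeneity. Finally, $f$ is bounded and linear in $\psi\in C(\Tbb)$, and $\Lambda\mapsto Q_\Lambda^{-1}$ is analytic in the max-norm by the Neumann series. As $f_2'$ is invertible, analyticity follows from the argument of \cite{Zhu18} with the analytic implicit function theorem \cite[\S15]{Deimling}.
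\end{proof}

\begin{remark}
For $m=1$, the number $2k+1$ of support points cannot be reduced. Let $\mu$ have exactly $2k$ atoms. Since $\dim\range\Gamma=2k+1$, some $X\neq0$ has $Q_X=0$ at all of them. The matrix $\Sigma=f(\mu,\Lambda_I)$ is positive definite, because $y^*G$ has at most $k$ zeros on $\Tbb$ for $y\neq0$. All $\Lambda_I+tX$ with small $t$ then solve \eqref{moment}.
\end{remark}

\subsection{The spectral factor and the spectrum}

\begin{lemma}\label{lem:factor}
For $\Lambda\in\Lp$, $C=h(\Lambda)$, and $X\in\range\Gamma$, we have $\|h'(\Lambda)X\|\leq K\|C\|\int\zeta$. If $\mu\in\Mscr_\kappa$ and $\mu\geq a>0$, then $\int\zeta\leq K_0a^{\alpha_\infty-1}E$.
\end{lemma}
\begin{proof}
Put $V=h'(\Lambda)X$ and $F=VG(CG)^{-1}=\sum_{j\geq0}F_jz^{-j}$. Differentiating $Q=W^*W$ gives $F+F^*=W^{-*}Q_XW^{-1}$ on $\Tbb$, which has norm $\zeta$. So $\|F_j\|\leq\int\zeta$ for $j\geq1$. The matrix $F_0=VB(CB)^{-1}$ is triangular with real diagonal, so $\|F_0\|\leq\|F_0+F_0^*\|\leq\int\zeta$. On $|z|=2$ it follows that $\|VG\|=\|FCG\|\leq K\|C\|\int\zeta$. By reachability, $\max_{|z|=2}\|VG\|$ is a norm of $V$. This proves the first claim.

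Lemmas~\ref{lem:sub} and~\ref{lem:hess}, together with $\int\zeta^2\leq E^2/a$, give $\int\zeta\leq K_0E[(r/a)^{1/2}+r^{1-2k}]$. Choose $r=a^{\beta_\infty}$.
\end{proof}

We also consider the log-spectral distance
\[
d_{\log}(\Lambda_0,\Lambda_1):=\int\big\|\log(Q_{\Lambda_0}^{-1/2}Q_{\Lambda_1}Q_{\Lambda_0}^{-1/2})\big\|,
\]
an $L^1$ version of a metric in \cite{JNG}. Its integrand is the geodesic distance between positive definite matrices for the length element $\|Q^{-1/2}\,dQ\,Q^{-1/2}\|$ \cite[Ch.~6]{Bhatia}.

\begin{corollary}\label{cor:factor}
For $\mu\in\Mscr$, the limit $C=\lim_{a\downarrow0}h(s(\mu+a,\Sigma))$ exists. It satisfies $\Pi(C^*C)=s(\mu,\Sigma)$ and $\det CB>0$, and $\Delta_C$ has no zeros in $|z|>1$. For all $\Sigma\in\range_+\Gamma$ and $\mu_0,\mu_1\in\Mscr_\kappa$, the corresponding factors and parameters satisfy
\begin{align}
\varrho(C_0,C_1)&\leq K\|\mu_0-\mu_1\|_p^{\beta_p},\label{mainC}\\
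d_{\log}(\Lambda_0,\Lambda_1)&\leq K_0\|\mu_0-\mu_1\|_p^{\beta_p}.\label{mainlog}
\end{align}
\end{corollary}
\begin{proof}
Call $\int(\int\zeta)\,dt$ the length of a regular path. By Lemma~\ref{lem:factor} and \eqref{gronwall}, a path of length $L$ changes the factor by a relative error at most $KL$. The distance $d_{\log}$ between its ends is at most $L$.

On the path $a\mapsto\mu+a$, Proposition~\ref{prop:add} gives $E\leq K_0a^{\alpha_\infty-1}$. Hence
\[
\int\zeta\leq K_0a^{2\alpha_\infty-2}=K_0a^{\beta_\infty-1}.
\]
The part of this path over $(0,a]$ thus has length at most $K_0a^{\beta_\infty}$, and the limit $C$ exists. For $a>0$, the zeros of $\Delta_C$ lie in the unit disk, and so $\max q_\Lambda\leq4^k(\det CB)^2$. This inequality passes to the limit, where $q_\Lambda\not\equiv0$. Hence $\det CB>0$, and the other properties of $C$ follow by continuity.

Now let $r=\|\mu_0-\mu_1\|_p^{\beta_p}$ and $a=r^{4k-1}$. Use the path
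\[
\mu_0\ \to\ \mu_0+a\ \to\ \mu_1+a\ \to\ \mu_1.
\]
The outer segments have length at most $K_0r$. By \eqref{length} and Lemma~\ref{lem:factor}, the middle one has length at most $K_0r^{2k}a^{\alpha_\infty-1}=K_0r$. Passing to the limit at both ends, with Fatou's lemma for $d_{\log}$, proves the estimates.
\end{proof}

\begin{corollary}\label{cor:spectrum}
Let $\mu\in\Mscr$ and $\Lambda=s(\mu,\Sigma)$. There is exactly one nonnegative matrix measure $M$ with
\begin{equation}\label{spectrum}
\int G\,dM\,G^*=\Sigma,\qquad Q_\Lambda\,dM=I\,d\mu.
\end{equation}
The map $(\mu,\Sigma)\mapsto M$ is continuous for the weak topologies.
\end{corollary}
\begin{proof}
The first equation bounds the mass of $M$. Both equations are preserved under weak limits, by Theorem~\ref{thm:main}. Existence therefore follows from the case $\mu+a$, and continuity will follow from uniqueness.

The difference of two solutions is $\sum_jD_j\delta_{z_j}$, where the $z_j$ are the distinct zeros of $q_\Lambda$ on $\Tbb$ and $CG(z_j)D_j=0$. From $zG=AG+B$ we get
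\[
\big(A-B(CB)^{-1}CA\big)G(z_j)D_j=z_jG(z_j)D_j.
\]
The terms of $\sum_jG(z_j)D_jG(z_j)^*=0$ thus have ranges in independent eigenspaces, so each vanishes. Since $G(z_j)$ is injective, $D_j=0$.
\end{proof}

\section{Sharpness of the exponents}\label{sec:sharp}

The extremal examples have a spectral factor with a zero on $\Tbb$. The next lemma, proved in the appendix, supplies such factors for any filter bank.

\begin{lemma}\label{lem:assign}
There is an affine map $g\mapsto C_g$ on the monic polynomials of degree $k$ such that $\Delta_{C_g}=g$ and $C_gG(z)$ has rank at least $m-1$ for all $z\in\Tbb$.
\end{lemma}

\begin{theorem}\label{thm:sharp}
Fix any filter bank with $k\geq1$ and any $p\in[1,\infty]$. For each of \eqref{mainLp}, \eqref{mainW}, \eqref{mainC}, and \eqref{mainlog}, there are a fixed $\Sigma$, a number $\kappa>0$, and a sequence of pairs of distinct priors in $C_+(\Tbb)\cap\Mscr_\kappa$, with distances tending to zero, for which the reverse inequality holds with a positive constant. The exponent in \eqref{mainder} is also optimal.
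\end{theorem}

\begin{proof}
Below, $c$ denotes positive constants independent of the small parameters. Fix a continuous probability density $\psi_0$ that vanishes near $z=1$.

\emph{Step 1: the $L^p$ estimates.} Take $g=(z-1)^k$ and $\Lambda_0=\Pi(C_g^*C_g)$, so that $q_0:=q_{\Lambda_0}=|z-1|^{2k}$. The map $f(\psi_0,\cdot)$ is smooth near $\Lambda_0$ in $\range\Gamma$. Put $\Sigma=f(\psi_0,\Lambda_0)$. This matrix is positive definite, since $y^*G$ cannot vanish on an arc for $y\neq0$. By Proposition~\ref{prop:exist}, $\Lambda_0=s(\psi_0,\Sigma)$.

For small $r>0$, choose a continuous $\phi_r$ with values in $[0,r^{4k-1}]$, equal to $r^{4k-1}$ for $|\theta|\leq r$ and to zero for $|\theta|\geq2r$. Then $\|\phi_r\|_p^{\beta_p}\leq r$. Let $\Lambda_r=s(\psi_0+\phi_r,\Sigma)$. By \eqref{mainLp}, $\Lambda_r-\Lambda_0=O(r^{2k})$. Hence
\[
q_r:=q_{\Lambda_r}=q_0+r^{2k}P_r,
\]
where the $P_r$ are uniformly bounded trigonometric polynomials of degree at most $k$ with $P_r(1)\geq0$. By \eqref{apriori},
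\begin{align*}
\int\phi_r\tr(GQ_{\Lambda_r}^{-1}G^*)&\leq\tr\big[f(\psi_0,\Lambda_0)-f(\psi_0,\Lambda_r)\big]\\
&=O(r^{2k}).
\end{align*}
The matrix $Q_{\Lambda_0}(1)$ has rank $m-1$, so its adjugate is nonzero and positive semidefinite. Therefore $\tr(GQ_{\Lambda_r}^{-1}G^*)\geq c/q_r$ for $|\theta|\leq r$. Substituting $\theta=rx$ gives
\[
\int_{-1}^1\frac{dx}{r^{-2k}q_r(e^{irx})}=O(1).
\]
The denominator is $x^{2k}+P_r(1)+O(r)$. As $x^{-2k}$ is not integrable, Fatou's lemma forces $\liminf_{r\to0}P_r(1)>0$. Thus $q_r(1)-q_0(1)\geq cr^{2k}$, and
\begin{equation}\label{lower}
\|\Lambda_r-\Lambda_0\|\geq cr^{2k}.
\end{equation}

Moreover, $P_r\geq c$ on a fixed arc around $1$. The function $\log(q_r/q_0)$ is then nonnegative on that arc, at least $c$ for $|\theta|\leq r$, and $O(r^{2k})$ off the arc. Jensen's formula, applied to the factors of Corollary~\ref{cor:factor}, gives
\[
2\log\frac{\det C_rB}{\det C_0B}=\int\log\frac{q_r}{q_0}\geq cr.
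\]
It follows that $\|C_r-C_0\|\geq cr$ and $d_{\log}(\Lambda_0,\Lambda_r)\geq cr$. Together with \eqref{lower}, these reverse \eqref{mainLp}, \eqref{mainC}, and \eqref{mainlog}.

The proof of \eqref{lower} applies equally to the constant $\phi_r=r^{4k-1}$, using \eqref{mainLp} with $p=\infty$. So $\|s(\psi_0+a,\Sigma)-\Lambda_0\|\geq ca^{\alpha_\infty}$. By integration in $a$, this rules out $\|s_1'(\psi_0+a,\Sigma)\|=o(a^{\alpha_\infty-1})$.

\emph{Step 2: the Wasserstein estimate.} Now take $g=z^{k-1}(z-1)$ and $\Lambda_0=\Pi(C_g^*C_g)$, so that $q_{\Lambda_0}=2-2\cos\theta$. The gradient of $\Lambda\mapsto q_\Lambda(e^{i\theta})$ is
\[
N(\Lambda,\theta):=|\det(zI-A)|^2\,G\adj(Q_\Lambda)G^*\big|_{z=e^{i\theta}}.
\]
The matrix $N_0=N(\Lambda_0,0)\in\range\Gamma$ is nonzero and positive semidefinite. Put $\Sigma=f(\psi_0,\Lambda_0)+N_0$, and consider the system
\begin{equation}\label{system}
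f(\psi_0,\Lambda)+\sigma N(\Lambda,\theta)=\Sigma,\qquad\sigma q_\Lambda(e^{i\theta})=\eta.
\end{equation}
For $(\theta,\eta)=(0,0)$ it has the solution $(\Lambda,\sigma)=(\Lambda_0,1)$.

The Jacobian in $(\Lambda,\sigma)$ is nonsingular there. Indeed, let $(X,\xi)$ be in its kernel. The second equation gives $\langle N_0,X\rangle=0$. Pairing the first with $X$ gives
\begin{equation}\label{kernel}
\int\zeta^2\psi_0=\partial_t^2q_{\Lambda_0+tX}(1)\big|_{t=0}.
\end{equation}
Choose an orthonormal basis in which $Q_{\Lambda_0}(1)=\operatorname{diag}(0,R)$ with $R>0$, and partition $Y=Q_X(1)$ accordingly. The condition $\langle N_0,X\rangle=0$ means $Y_{11}=0$, so
\[
\det\big(Q_{\Lambda_0}(1)+tY\big)=-t^2(\det R)\,Y_{12}R^{-1}Y_{12}^*+O(t^3).
\]
For $m=1$ this determinant is zero. In either case the right side of \eqref{kernel} is nonpositive. Hence $Q_X$ vanishes on an arc, so $X=0$ and then $\xi=0$. The implicit function theorem yields smooth solutions $\Lambda(\theta,\eta)$ and $\sigma(\theta,\eta)$ of \eqref{system}.

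We claim that $\partial_\theta\Lambda(0,0)\neq0$. Otherwise $\partial_\theta N(\Lambda_0,0)$ would be a multiple of $N_0$. Let $g_t=z^{k-1}(z-e^{it})$, and let $Z$ be the derivative of $\Pi(C_{g_t}^*C_{g_t})$ at $t=0$. Since $|g_t|^2=2-2\cos(\theta-t)$, we have $\langle N(\Lambda_0,\theta),Z\rangle=-2\sin\theta$. So $Z$ is orthogonal to $N_0$ but not to $\partial_\theta N(\Lambda_0,0)$, which proves the claim.

Next, $\Lambda(\theta,\eta)\in\Lp$ for small $\eta>0$ and $|\theta|\leq c_0\sqrt\eta$, if $c_0>0$ is small enough. To see this, regard $q=q_{\Lambda(\theta,\eta)}$ as a function of the angle. On a fixed arc around $0$ we have $q''\geq1$. Also $q(\theta)\geq\eta/2$ and $q'(\theta)=O(|\theta|+\eta)$. Thus
\[
q\geq q(\theta)-q'(\theta)^2/2>0
\]
on that arc. Off the arc, $Q_{\Lambda(\theta,\eta)}>0$ by continuity. Its determinant never vanishes, so it is positive definite on all of $\Tbb$.

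For these parameters, \eqref{system} says that
\[
\Lambda(\theta,\eta)=s(\psi_0+\eta\delta_{e^{i\theta}},\Sigma).
\]
Take $\theta=c_0\sqrt\eta$, and compare $\psi_0+\eta\delta_1$ with $\psi_0+\eta\delta_{e^{i\theta}}$, both divided by $1+\eta$. Their distance $\Wcal_p$ is at most $\eta^{1/p}\theta=O(\theta^{1/\gamma_p})$. By the claim, the relative error between their solutions is at least $c\theta$. This reverses \eqref{mainW}.

\emph{Step 3: positive continuous priors.} All priors above dominate $\psi_0/2$, so they lie in one $\Mscr_\kappa$. Convolve both members of each pair with the same Poisson kernel. This gives priors in $C_+(\Tbb)\cap\Mscr_\kappa$ with unchanged mass, and it increases neither the $L^p$ nor the Wasserstein distance. As the kernel concentrates, the priors converge uniformly in Step~1 and weakly in Step~2. By Theorem~\ref{thm:main} and Corollary~\ref{cor:factor}, the kernel can be chosen for each pair so that half of each lower bound is retained.
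\end{proof}

\begin{remark}
The continuation method of \cite{Zhu18} follows the spectral factor along the priors $(1-t)+t\psi$. By homogeneity and \eqref{mainC}, this path converges as $t\uparrow1$ for every $\psi\in\Mscr$. The relative error is $O((1-t)^{1/(4k-1)})$, uniformly in $\Sigma$. Step~1 with constant $\phi_r$ shows that this rate is attained. For the dimensions $m=2$, $n=4$ of the example in \cite{Zhu18}, the exponents in the max-norm are $4/7$ for $\Lambda$ and $1/7$ for $C$.
\end{remark}

\section{Conclusions}

The solution map of the parametric spectral estimation problem extends from positive continuous priors to measures, and it is continuous under weak convergence. We have found its exact H\"older exponents in all $L^p$ and Wasserstein distances, and the exact $L^p$ exponents of the spectral factor. The $L^p$ exponents depend on the filter bank only through $n-m$, and their constants remain bounded as the covariance becomes singular.

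The prior has been scalar throughout. The proofs use the convex dual function, and they do not cover the family with matrix-valued priors introduced in \cite{FPZ}. We also make no claim that the dependence on $\chi$ in \eqref{mainW} is optimal.

\appendix[Assigning the zeros of the spectral factor]

We prove Lemma~\ref{lem:assign}. Choose state coordinates in which $B=[\,0\ \ I_m\,]^\top$, and partition $A$ so that $A_{11}$ is $k\times k$. The pair $(A_{11},A_{12})$ is reachable by the Popov--Belevitch--Hautus test. For $C=[\,F\ \ I_m\,]$, block elimination gives
\[
\Delta_C(z)=\det(zI-A_{11}+A_{12}F).
\]
By Heymann's lemma \cite{Heymann}, there are a matrix $F_0$ and a vector $v$ such that $(A_{11}-A_{12}F_0,A_{12}v)$ is reachable. Single-input pole placement gives a row vector $c_g$, affine in $g$, such that for $F=F_0+vc_g$ the matrix $A_{11}-A_{12}F$ is cyclic with characteristic polynomial $g$. Put $C_g=[\,F\ \ I_m\,]$.

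Suppose $C_gG(z)y=0$ with $z\in\Tbb$, and partition $x=G(z)y$. Then $x_2=-Fx_1$ and $(zI-A_{11}+A_{12}F)x_1=0$. The map $y\mapsto x_1$ is injective on $\ker C_gG(z)$, and the eigenspaces of a cyclic matrix are one-dimensional. Hence this kernel has dimension at most one. \hfill$\square$

\end{document}
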